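# A Short Proof of Weak-to-Strong Generalization via Overlap Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong model trained on a weak model's labels can correct some of those labels. Shin, Cooper and Sala (2025) trace this effect to *overlap* points, which carry both an easy and a hard pattern. Their main theorem bounds the strong model's error on hard-only points under a robust expansion condition. We give a self-contained proof of its full version in three short steps, with no auxiliary lemmas. The proof follows one quantity, the fraction of mislabeled hard-only points that the strong model corrects. Expansion bounds this fraction from below, and a pointwise inequality converts it into the error bound. The same argument yields the earlier pseudolabel correction bound of Lang, Sontag and Vijayaraghavan (2024). Two small examples show that the bound is sharp and that robust expansion cannot be replaced by ordinary expansion.

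## 1 Introduction

A student model can end up more accurate than the teacher that labeled its training data. This effect, *weak-to-strong generalization*, has drawn attention as a model of humans supervising more capable systems (Burns et al., 2023).

Shin et al. (2025) explain it through the data. The weak model labels overlap points reliably using their easy pattern. The strong model learns the hard pattern from these points and carries it over to points with no easy pattern. Their Theorem 4.1, stated formally as Theorem D.1, makes this explanation quantitative.

The published proof uses four lemmas, two of them imported from Lang et al. (2024). It divides the edges of a graph into good and bad ones and constructs the neighborhood reachable along good edges. It then applies the resulting expansion estimate twice, in order to bound and eliminate the error on correctly labeled hard-only points.

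Two observations make these constructions unnecessary.

- **The strong model supplies its own test set.** The robust neighborhood size is a minimum over sets, and the level set $\{f=i\}$ is one of the competitors. No neighborhood has to be constructed.
- **Correctly labeled hard-only points cancel.** On these points, being wrong and disagreeing with the weak model are the same event. Their error never has to be estimated, so expansion is used only once.

The complete proof is in Appendix B.1. It relies only on the definitions.

## 2 Related Work

**Expansion and Self-Training.** Expansion conditions were used for co-training by Balcan et al. (2004) and for self-training by Wei et al. (2021). Lang et al. (2024) brought robust expansion to weak supervision, which lets them treat models that are robust only on average. All the definitions in Section 4.1 are theirs.

**Weak-to-Strong Generalization.** The theorem we prove is due to Shin et al. (2025), whose proof adapts that of Lang et al. (2024, Theorem B.1). These are the closest earlier arguments, and we know of no shorter published one. Chan et al. (2026) give a variant of the bound of Lang et al. with soft reliability weights, under a different expansion hypothesis.

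Two ideas from the earlier proofs remain in ours. Summing the robustness inequality over a set is the idea behind the good-edge lemma of Lang et al.; we apply it to a level set. Our pointwise inequality is the triangle inequality for the 0–1 loss with its slack retained, and it rests on the same case distinction as their disagreement decomposition. These two lemmas appear as Lemmas D.2 and D.5 in Shin et al. Our contribution is the shorter route to the theorem, together with the examples in Section 5.

## 3 A Simple Mechanism for Pseudolabel Correction

**Setup.** We work in the formal setting of Shin et al. (2025, Appendix D.1). The input space $\mathcal X$ is finite and carries a distribution $\mathbb P$. The true labels are $y:\mathcal X\to\mathcal Y$, where $\mathcal Y$ may have any number of classes. The weak model $f_{\rm weak}$ outputs a label or abstains, and the strong model $f:\mathcal X\to\mathcal Y$ belongs to a class $\mathcal F$. We write
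$$\operatorname{err}(f,g\mid U)=\mathbb P(f\ne g\mid U).$$

**Assumptions and Notation.** Fix a class $i$. Let $S_i$ be the set of points with true label $i$ on which $f_{\rm weak}$ does not abstain. Let $O\subseteq S_i$ be its overlap points and $H\subseteq S_i$ its hard-only points, both of positive probability. Define
$$G=\{x\in O: f_{\rm weak}(x)=i\},\qquad B=\{x\in H: f_{\rm weak}(x)\ne i\}.$$
The weak model's error rates on the two regions are
$$\varepsilon_1=1-\mathbb P(G\mid O),\qquad \varepsilon_2=\mathbb P(B\mid H).$$

> **Main assumption.** $0<\varepsilon_1<1$ and $\varepsilon_2>0$.

This is weaker than the assumption $0<\varepsilon_1\le\varepsilon_2\le 1/2$ of Shin et al. We use no other property of $O$ and $H$. In particular, they need not be disjoint.

**Correcting the Weak Model.** Let $C=\{x:f(x)=i\}$, so that $\mathbb P(C\mid B)$ is the fraction of mislabeled hard-only points that $f$ corrects. The triangle inequality bounds the true error of $f$ on $H$ by its disagreement with $f_{\rm weak}$ plus $\varepsilon_2$. It charges each corrected point twice, although such a point is not an error. We may therefore subtract $2\varepsilon_2\,\mathbb P(C\mid B)$. The only purpose of expansion is to show that $\mathbb P(C\mid B)$ is large.

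## 4 Theoretical Analysis

We state the theorem and then two consequences of its proof.

### 4.1 The Overlap Expansion Bound

Each point $x$ has a neighborhood $\mathcal N(x)\subseteq\mathcal X$, and the neighbor relation is symmetric. Put $\mathcal N(U)=\bigcup_{x\in U}\mathcal N(x)$. Throughout, $c>0$ and $q,\eta\ge0$.

**Definition 1 ($\eta$-robust).** A classifier $f$ is $\eta$-robust at $x$ if
$$\mathbb P\big(\{x'\in\mathcal N(x):f(x')\ne f(x)\}\big)\le\eta\,\mathbb P(\mathcal N(x)).$$
The set of such points is $R_\eta(f)$.

**Definition 2 (Robust neighborhood size).** Give each pair of neighbors $x,x'$ the weight $\mathbb P(x)\mathbb P(x')$. The total weight between sets $A$ and $U$ is then
$$w(A,U)=\sum_{x\in U}\mathbb P(x)\,\mathbb P(A\cap\mathcal N(x)).$$
The $\eta$-robust neighborhood size of $U$ in $B$ is
$$P_{1-\eta}(U,B)=\min\big\{\mathbb P(A\mid B): A\subseteq\mathcal X,\ w(A,U)\ge(1-\eta)\,w(\mathcal N(U),U)\big\}.$$

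**Definition 3 (Expansion).** A family of subsets of $G$ has *$(c,q,\eta)$-robust expansion* on $(B,G)$ if every member $U$ with $\mathbb P(U\mid G)>q$ satisfies
$$P_{1-\eta}(U,B)>c\,\mathbb P(U\mid G).$$
*Ordinary $(c,q)$-expansion* on $(B,G)$ means that every $U\subseteq G$ with $\mathbb P(U\mid G)>q$ satisfies $\mathbb P(\mathcal N(U)\mid B)>c\,\mathbb P(U\mid G)$.

**Problem Setup.** For a classifier $f$, let
$$Z_f=\{f\ne f_{\rm weak}\}\cup R_\eta(f)^c,\qquad V_f=G\setminus Z_f .$$
Since $f_{\rm weak}=y=i$ on $G$, the set $V_f$ consists of the points of $G$ where $f$ is both correct and $\eta$-robust.

**Theorem 4.1** (Shin et al., 2025, Theorem D.1). *Suppose $\{V_g:g\in\mathcal F\}$ has $(c,q,\eta)$-robust expansion on $(B,G)$. If $f\in\mathcal F$ satisfies $\mathbb P(Z_f\mid O)\le 1-q-\varepsilon_1$, then*
$$
\operatorname{err}(f,y\mid H)\le\operatorname{err}(f,f_{\rm weak}\mid H)+\varepsilon_2-2c\varepsilon_2\Big(1-\operatorname{err}(f,f_{\rm weak}\mid G)-\mathbb P\big(R_\eta(f)^c\mid G\big)\Big).\tag{1}
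$$

The proof is in Appendix B.1. The condition $f\in\mathcal F$ is implicit in the original statement, whose proof also needs $V_f$ to belong to the expanding family. Our proof uses the expansion of this one set and no other. It also gives the slightly stronger bound in which the large parenthesis is replaced by $\mathbb P(V_f\mid G)$.

### 4.2 Consequences

**Ordinary Expansion.** The main text of Shin et al. gives a simplified statement with ordinary expansion, which their appendix identifies as the case $\eta=q=0$. It holds for every $q$.

**Corollary 4.2.** *Let $\eta=0$ and assume ordinary $(c,q)$-expansion on $(B,G)$. Then (1) holds for every classifier $f$ with $\mathbb P(Z_f\mid O)\le1-q-\varepsilon_1$.*

The restriction to $\eta=0$ is necessary, as Proposition 5.2 shows.

**Correction on a Whole Class.** Taking $O=H=S_i$ gives the pseudolabel correction bound of Lang et al. (2024).

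**Corollary 4.3.** *Assume the hypotheses of Theorem 4.1 with $O=H=S_i$. Put $\alpha=\varepsilon_1=\varepsilon_2$ and $c'=c/(1-\alpha+c\alpha)$. If $2c'\alpha<1$, then*
$$
\operatorname{err}(f,y\mid S_i)\le\frac{\operatorname{err}(f,f_{\rm weak}\mid S_i)-\alpha(2c'-1)+2c'\alpha\,\mathbb P(R_\eta(f)^c\mid S_i)}{1-2c'\alpha}.
$$

Both corollaries are proved in Appendix B.2.

## 5 Synthetic Examples

Two finite examples mark the limits of the theorem. The first shows that the short proof loses nothing.

**Proposition 5.1.** *Let $0<\varepsilon_1\le\varepsilon_2\le1/2$, $0<c<1$ and $0\le\eta<1$. Let $\beta,\rho\ge0$ satisfy $v:=1-\beta-\rho>0$, and let $0\le q\le(1-\varepsilon_1)v$. There are instances of Theorem 4.1 with*
$$\operatorname{err}(f,f_{\rm weak}\mid G)=\beta,\qquad \mathbb P(R_\eta(f)^c\mid G)=\rho,$$
*in which the two sides of (1) are arbitrarily close.*

The simplified statement in Shin et al. mentions ordinary expansion together with an $\eta$-robust classifier. The second example shows that it must be read with $\eta=0$, as their appendix indicates.

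**Proposition 5.2.** *For all $\eta,c\in(0,1)$ there is an instance with $\varepsilon_1=1/3$, $\varepsilon_2=1/2$ and ordinary $(c,0)$-expansion on $(B,G)$ in which some classifier is $\eta$-robust everywhere, agrees with $f_{\rm weak}$ everywhere, and violates (1) with $q=0$.*

The constructions are in Appendix B.3.

## 6 Conclusion

The overlap expansion theorem follows from testing the robust neighborhood against the strong model's level set and keeping the slack in a triangle inequality. The resulting bound is sharp, so a better one requires more information about the data or the model. We have not considered the separate results of Shin et al. on coverage, overlap detection and data selection.

## Appendix

Appendix A matches our notation with that of Shin et al. Appendix B contains the proofs.

## A Glossary

| Here | In Shin et al. (2025) |
|---|---|
| $O$ | $S_i\cap D_{\text{overlap}}$ |
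| $H$ | $S_i\cap D_{\text{hard only}}$ |
| $G$ | $S_i^{\text{good}}\cap D_{\text{overlap}}$ |
| $B$ | $S_i^{\text{bad}}\cap D_{\text{hard only}}$ |
| $\{V_g:g\in\mathcal F\}$ | $\mathcal M'_\eta(S_i^{\text{good}}\cap D_{\text{overlap}},\mathcal F)$ |

## B Theory Details

### B.1 Proof of Theorem 4.1

Write $C=\{f=i\}$, $V=V_f$ and $v=\mathbb P(V\mid G)$.

**Step 1: Robustness.** At each $x\in V$, the model $f$ is $\eta$-robust and $f(x)=i$. Hence $\mathbb P(C\cap\mathcal N(x))\ge(1-\eta)\,\mathbb P(\mathcal N(x))$. Multiplying by $\mathbb P(x)$ and summing over $V$ gives $w(C,V)\ge(1-\eta)\,w(\mathcal N(V),V)$. So $C$ competes in the minimum of Definition 2, and
$$\mathbb P(C\mid B)\ge P_{1-\eta}(V,B).\tag{2}$$

**Step 2: Expansion.** Since $V=G\setminus Z_f$,
$$(1-\varepsilon_1)\,v=\mathbb P(V\mid O)\ge\mathbb P(G\mid O)-\mathbb P(Z_f\mid O)\ge q.$$
If $v>0$, then $v>q$ because $\varepsilon_1>0$. Expansion then applies to $V$, and (2) gives
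$$\mathbb P(C\mid B)\ge cv.\tag{3}$$
If $v=0$, then (3) is trivial.

**Step 3: Cancellation.** At every point of $H$,
$$\mathbf 1[f\ne y]-\mathbf 1[f\ne f_{\rm weak}]\le\mathbf 1_B-2\cdot\mathbf 1_{B\cap C}.$$
Indeed, the left side is $0$ outside $B$, is $-1$ on $B\cap C$, and is at most $1$ on $B\setminus C$. Averaging over $H$ gives
$$\operatorname{err}(f,y\mid H)-\operatorname{err}(f,f_{\rm weak}\mid H)\le\varepsilon_2-2\varepsilon_2\,\mathbb P(C\mid B).\tag{4}$$
Now (1) follows from (3), (4) and the union bound
$$v\ge1-\operatorname{err}(f,f_{\rm weak}\mid G)-\mathbb P(R_\eta(f)^c\mid G).\qquad\blacksquare$$

### B.2 Proofs of Corollaries 4.2 and 4.3

We keep the notation of Appendix B.1.

*Proof of Corollary 4.2.* When $\eta=0$, each $x\in V$ has $\mathbb P(\mathcal N(x)\setminus C)=0$. Hence $\mathbb P(C\mid B)\ge\mathbb P(\mathcal N(V)\mid B)$. With this inequality in place of (2), Steps 2 and 3 apply unchanged. $\blacksquare$

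*Proof of Corollary 4.3.* Put $e=\operatorname{err}(f,y\mid S_i)$, $r=\mathbb P(R_\eta(f)^c\mid S_i)$ and $a=\mathbb P(C\mid B)$. The sets $G$ and $B$ now partition $S_i$, and $v\le a/c$ by (3). Therefore
$$1-e-r\le\mathbb P(C\cap R_\eta(f)\mid S_i)\le(1-\alpha)v+\alpha a\le a/c'.$$
Substituting into (4) gives $e\le\operatorname{err}(f,f_{\rm weak}\mid S_i)+\alpha-2c'\alpha(1-e-r)$. Solving for $e$ proves the claim. $\blacksquare$

### B.3 Proofs of Propositions 5.1 and 5.2

In both examples the labels are $\{1,2\}$, every listed point has true label $i=1$, and $\mathbb P$ is proportional to the listed weights. Adding a disjoint copy with the labels exchanged populates class 2 and changes none of the calculations.

*Proof of Proposition 5.1.* Choose $a\in(cv,1)$ and let $\mathcal F=\{f\}$, with the following data.

| Point | Region | Weight | $f_{\rm weak}$ | $f$ | Neighborhood |
|---|---|---|---|---|---|
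| $g_1$ | $O$ | $(1-\varepsilon_1)v$ | 1 | 1 | $b_1$ |
| $g_2$ | $O$ | $(1-\varepsilon_1)\beta$ | 1 | 2 | $b_2$ |
| $g_3$ | $O$ | $(1-\varepsilon_1)\rho$ | 1 | 1 | $b_2$ |
| $o$ | $O$ | $\varepsilon_1$ | 2 | 2 | $o$ |
| $b_1$ | $H$ | $\varepsilon_2a$ | 2 | 1 | $g_1$ |
| $b_2$ | $H$ | $\varepsilon_2(1-a)$ | 2 | 2 | $g_2,g_3$ |
| $h$ | $H$ | $1-\varepsilon_2$ | 1 | 1 | $h$ |

Within $O$, the model $f$ disagrees with $f_{\rm weak}$ only at $g_2$ and fails to be $\eta$-robust only at $g_3$. This gives the required values $\beta$ and $\rho$. It also gives $V_f=\{g_1\}$ and
$$\mathbb P(Z_f\mid O)=(1-\varepsilon_1)(1-v)\le1-q-\varepsilon_1.$$
Since $\eta<1$, a set competes in Definition 2 for $V_f$ exactly when it contains $b_1$. So $P_{1-\eta}(V_f,B)=a>cv$, and all the hypotheses hold.

Finally, $\operatorname{err}(f,y\mid H)=\varepsilon_2(1-a)$ and $\operatorname{err}(f,f_{\rm weak}\mid H)=\varepsilon_2a$. The two sides of (1) thus differ by $2\varepsilon_2(a-cv)$, which tends to $0$ as $a\downarrow cv$. $\blacksquare$

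*Proof of Proposition 5.2.* Let $f=f_{\rm weak}$, with the following data.

| Point | Region | Weight | $f_{\rm weak}$ | Neighborhood |
|---|---|---|---|---|
| $g$ | $O$ | $2$ | 1 | $g,b$ |
| $o$ | $O$ | $1$ | 2 | $o$ |
| $b$ | $H$ | $\eta$ | 2 | $b,g,z$ |
| $h$ | $H$ | $\eta$ | 1 | $h$ |
| $z$ | easy only | $2/\eta$ | 2 | $z,b$ |
| $z'$ | easy only | $4/\eta$ | 1 | $z'$ |

The weak error is $1/3$ on the overlap and easy-only regions and $1/2$ on $H$. We have $G=\{g\}$ and $B=\{b\}\subseteq\mathcal N(g)$, so ordinary $(c,0)$-expansion holds.

The fraction of the neighborhood on which $f$ takes a different value is $\eta/(2+\eta)$ at $g$, is $2/(2+\eta+2/\eta)$ at $b$, and is $0$ elsewhere. Each fraction is at most $\eta$, so $f$ is $\eta$-robust everywhere and $Z_f$ is empty. Inequality (1) would then read $1/2\le1/2-c$, which is false. $\blacksquare$
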